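# Sample Complexity of Sequential ℓ1-Norm Identification of Switched Linear Systems under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** A switched linear (SL) system can be identified by fitting one subsystem through ℓ1-norm minimization, deleting its data, and repeating. We ask how many samples this procedure needs in order to recover $s$ subsystems for every switching sequence with prescribed subsystem counts. The data are noise-free, the regressors are in general position in $\mathbb R^n$ with $n\ge2$, and regressors and counts are chosen as favorably as possible. The answer is doubly exponential, $n\,2^{\Theta(2^s)}$. If the remaining data may be reweighted at each stage, without using the outputs, the answer drops to $n\,(\Theta(\min\{n,s\}))^s$. For Gaussian regressors we also find the sharp asymptotic condition on the subsystem frequencies for the unweighted procedure. Finally, we give an eigenvector-based weighting algorithm that needs $n\,(O(s\log s))^s$ Gaussian samples for suitable counts.

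**Keywords:** Switched linear systems, system identification, sparse optimization, ℓ1-norm minimization, sample complexity

## 1. INTRODUCTION

The output of a switched linear (SL) system is produced at each time by one of several linear subsystems. Identification is difficult because the active subsystem is not observed. It may also depend on the regressor, as it does in piecewise affine models, so guarantees that hold under arbitrary switching are desirable.

Bako (2011) proposed to extract the subsystems one at a time by sparse optimization. For $s$ subsystems with $n$ parameters each, Jiang and Fang (2015) showed that the ℓ0-norm version succeeds under a chain of majority inequalities, which $(2^s-1)n$ samples can satisfy. Uniqueness of the parameters can be had with $O(ns^2)$ samples (Bako (2011); Mu et al. (2021)).

For the tractable ℓ1-norm version, a single stage is well understood. Exact recovery is equivalent to a balance property of the regressors (see Bako and Ohlsson (2016)), and Gaussian regressors tolerate any outlier fraction below $0.239\ldots$ (Dwork et al. (2007); Karmalkar and Price (2019)). Weights computed from the regressors can improve a single stage (Giloni et al. (2006); Diakonikolas et al. (2021)).

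Less is known about the later stages. Jiang and Fang (2015) assume that every reduced data matrix is balanced, and point to input design as the remaining problem. Zilber and Nadler (2023) analyze a related sequential method for two components whose labels are independent of the regressors. Under arbitrary switching, however, the switching law selects the regressors that survive a stage. These are no longer Gaussian, and the single-stage results cannot be iterated.

In this paper, we ask how many subsystems the sequential procedure can reach. To our knowledge, this question has not been studied. For noise-free data and regressors in general position with $n\ge2$, the contributions are as follows.

- We give a necessary and sufficient condition for recovery under arbitrary switching, allowing the subsystems to be found in any order. Without weights and for Gaussian regressors, it becomes an explicit chain of inequalities in the large-sample limit.
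- Without weights, no design of $N$ regressors guarantees recovery of more than $\log_2\log_2(N/n)+4$ subsystems. Gaussian regressors with suitable counts attain this up to an additive constant.
- Let $L=3+\log(N/R)$. With high probability, every sufficiently large set of $R$ out of $N$ Gaussian regressors can be weighted to tolerate an outlier fraction of order $\max\{1/n,(\log L)/L\}$. No design achieves a better order on all such sets.
- Consequently, the best output-independent weights need $n(\Theta(\min\{n,s\}))^s$ samples. We also give easily computed weights that achieve the fraction $\Omega(1/L)$.

Section 2 formulates the problem and Section 3 derives the recoverable conditions. Sections 4 and 5 treat the unweighted and weighted estimators. Section 6 gives numerical examples, and Section 7 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $|\mathcal S|$ is the cardinality of $\mathcal S$, and $\log$ is the natural logarithm. $X_{\mathcal K}$ consists of the columns of $X$ indexed by $\mathcal K$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are absolute and fixed.

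## 2. PROBLEM FORMULATION

Consider the noise-free SL system
$$y(t)=\theta_{\sigma(t)}^T\varphi(t),\qquad t\in\mathcal I=\{1,\dots,N\},$$
with $\sigma(t)\in\{1,\dots,s\}$ and $X=[\varphi(1)\ \cdots\ \varphi(N)]\in\mathbb R^{n\times N}$. Let $\mathcal I_i=\{t:\sigma(t)=i\}$ and $N_i=|\mathcal I_i|$, numbered so that $N_1\ge\dots\ge N_s\ge1$. We call $(N_1,\dots,N_s)$ the *profile*, and write
$$R_i=N_i+\dots+N_s,\qquad R_{s+1}=0.$$
The following assumption is in force throughout.

**Assumption 1.** $N\ge n\ge2$ and $s\ge2$. The matrix $X$ is full-spark, that is, any $n$ of its columns are linearly independent. No data point fits two subsystems: $\varphi(t)^T(\theta_i-\theta_j)\ne0$ for all $t$ and $i\ne j$.

A *weight rule* assigns to each $\mathcal S\subseteq\mathcal I$ nonnegative weights $w^{\mathcal S}=(w_t^{\mathcal S})_{t\in\mathcal S}$. It may depend on $X$ and the profile, but not on the outputs. The *plain* rule $w\equiv1$ gives the noise-free ℓ1-norm estimator of Jiang and Fang (2015).

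> **Algorithm 1** Sequential ℓ1-norm estimator
>
> **Input:** $\{\varphi(t),y(t)\}_{t=1}^N$ and a weight rule
>
> **Initialization:** $\mathcal S=\mathcal I$
>
> **for** $i=1,\dots,s$ **do**
> 1. Let $\hat\theta_i$ minimize $F(\theta)=\sum_{t\in\mathcal S}w_t^{\mathcal S}|y(t)-\theta^T\varphi(t)|$.
> 2. Delete from $\mathcal S$ all $t$ with $y(t)=\hat\theta_i^T\varphi(t)$.
>
> **Output:** $\{\hat\theta_i\}_{i=1}^s$

**Definition 2.** Given $X$, a rule *recovers* a profile if the following holds for every switching sequence with that profile and all parameters satisfying Assumption 1: the $s$ minimizers are unique and equal $\theta_1,\dots,\theta_s$ in some order.

Let $N_{\rm plain}(n,s)$ be the least $N$ for which the plain rule recovers some profile on some full-spark $X$. Define $N_{\rm wt}(n,s)$ in the same way, allowing any weight rule.

Our problem is to determine these two numbers. The lower bounds will hold for every full-spark $X$. The upper bounds use random inputs, which are full-spark almost surely.

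**Assumption 3.** (Gaussian inputs). The $\varphi(t)$ are independent with distribution $\mathcal N(0,I_n)$.

For $g\sim\mathcal N(0,1)$, define $q(p)$ by $\mathbb P\{|g|\le q(p)\}=p$. Put
$$\psi(p)=e^{-q(p)^2/2},\qquad\psi(1)=0.$$

**Example 4.** (Piecewise linear system). Under Assumption 3, let subsystem 2 be active when $|\varphi_1|\le q(0.16)$, subsystem 3 when $|\varphi_1|>q(0.96)$, and subsystem 1 otherwise. The frequencies tend to $(0.80,0.16,0.04)$. At each of the first two stages, only 20% of the remaining data are outliers, which is below the Gaussian threshold of 23.9%. Section 6 shows that the plain rule nevertheless fails for suitable parameters.

## 3. RECOVERABLE CONDITIONS

In this section, we reduce recovery to a property of the regressors. For weights $w$ on $\mathcal S$ and $\mathcal K\subseteq\mathcal S$, write
$$h_{\mathcal K}(z)=\sum_{t\in\mathcal K}w_t|\varphi(t)^Tz|.$$
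The next definition is a weighted form of the weak balance property of Jiang and Fang (2015).

**Definition 5.** For real $k\ge0$, the pair $(\mathcal S,w)$ is *$k$-balanced* if $h_{\mathcal K}(z)<h_{\mathcal S\setminus\mathcal K}(z)$ whenever $z\ne0$, $\mathcal K\subseteq\mathcal S$ and $|\mathcal K|\le k$.

We need two lemmas. The first uses the classical regular hexagon inscribed in the unit circle of a normed plane (see Thompson (1996)).

**Lemma 6.** If $(\mathcal S,w)$ is $k$-balanced for an integer $k$, then $3k<|\mathcal S|$.

**Proof.** Let $m=|\mathcal S|$ and suppose $m\le3k$. Restrict $z$ to the first two coordinates, and let $x_t\in\mathbb R^2$ be the corresponding part of $w_t\varphi(t)$. The $x_t$ span the plane, because $h_{\mathcal S}(z)>0$ for $z\neq0$. Hence the polygon
$$Z=\sum_t[-x_t/2,\,x_t/2]\tag{1}$$
is the unit ball of a norm. Its support function is $h_{\mathcal S}/2$.

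Change signs so that all $x_t$ have angles in $[0,\pi)$, and order them by angle. Starting at $p=-\frac12\sum_tx_t$, traverse each $x_t$ in unit time. This path runs along $\partial Z$ from $p$ to $-p$ in time $m$.

By continuity, the path contains a point $p'$ with $p'-p\in\partial Z$. The point $p'-p$ is a positive combination of $p'$ and $-p$, so it lies on the path between them. Thus $p,\ p',\ p'-p,\ -p$ divide the path into three arcs. Their chords $p'-p$, $-p$ and $-p'$ all belong to $\partial Z$.

One arc takes time at most $m/3\le k$. Its chord is $v=\sum_ta_tx_t$ with $0\le a_t\le1$ and $\sum_ta_t\le k$. For an outer normal $z$ of $Z$ at $v$, we have $v^Tz=h_{\mathcal S}(z)/2$. So the $k$ largest terms $|x_t^Tz|$ sum to at least $h_{\mathcal S}(z)/2$, a contradiction. ∎

**Lemma 7.** Let $0<b<|\mathcal S|$ be an integer. If $(\mathcal S,w)$ is not $\min\{b,|\mathcal S|-b\}$-balanced, then there are $\mathcal B\subset\mathcal S$ with $|\mathcal B|=b$ and $\bar z\ne0$ such that
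$$h_{\mathcal B}(\bar z)=h_{\mathcal S\setminus\mathcal B}(\bar z).\tag{2}$$

**Proof.** Otherwise, each function $h_{\mathcal B}-h_{\mathcal S\setminus\mathcal B}$ with $|\mathcal B|=b$ has constant sign on the connected set $\mathbb R^n\setminus\{0\}$. If two sets differ by exchanging $t$ and $t'$, their functions agree at any nonzero $z$ orthogonal to $w_t\varphi(t)-w_{t'}\varphi(t')$. The sign is therefore the same for all $\mathcal B$. A negative sign makes the pair $b$-balanced, and a positive sign makes it $(|\mathcal S|-b)$-balanced. Both are excluded. ∎

Sufficiency in the next theorem is the argument of Jiang and Fang (2015). Necessity requires more, since a stage that misses $\theta_i$ might still return another true parameter.

**Theorem 8.** A rule recovers a profile if and only if $(\mathcal S,w^{\mathcal S})$ is $R_{i+1}$-balanced for every $i\le s$ and every $\mathcal S$ with $|\mathcal S|=R_i$. In that case
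$$R_{i+1}<R_i/3\quad\text{for all }i,\qquad R_s\ge n.\tag{3}$$

**Proof.** Suppose the condition holds and stage $i$ starts with $\mathcal S=\mathcal I_i\cup\dots\cup\mathcal I_s$. For $z\ne0$,
$$F(\theta_i+z)-F(\theta_i)\ge h_{\mathcal I_i}(z)-h_{\mathcal S\setminus\mathcal I_i}(z)>0.$$
So the stage returns $\theta_i$ and, by Assumption 1, deletes exactly $\mathcal I_i$. Sufficiency follows by induction.

Conversely, let $i$ be the first index at which the condition fails, for a set $\mathcal S$. Every switching sequence with $\mathcal I_i\cup\dots\cup\mathcal I_s=\mathcal S$ reaches stage $i$ with this set, having returned $\theta_1,\dots,\theta_{i-1}$. If $i=s$, then $h_{\mathcal S}$ vanishes at some $z\ne0$, so the minimizer is not unique.

Let $i<s$. We claim that Lemma 7 applies with $b=R_k$ for some $i<k\le s$. If $R_{i+1}\le R_i/2$, take $k=i+1$. Otherwise some $R_k$ lies in $[R_i/3,2R_i/3]$: either $R_{i+1}$ does, or all the decrements $N_i\ge N_{i+1}\ge\cdots$ are less than $R_i/3$. Lemma 6 then gives the claim.

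Take $\mathcal B,\bar z$ as in (2), and choose the switching so that also $\mathcal I_k\cup\dots\cup\mathcal I_s=\mathcal B$. Choose $z'$ near $\bar z$ such that every $\varphi(t)^Tz'$ is nonzero and has the sign of $\varphi(t)^T\bar z$ whenever the latter is nonzero. The parameters $\theta_j=jz'$ satisfy Assumption 1. For $j\ge i$ and small $|\varepsilon|$,
$$F(\theta_j+\varepsilon\bar z)-F(\theta_j)=|\varepsilon|h_{\mathcal I_j}(\bar z)+\varepsilon\sum_{i\le l<j}h_{\mathcal I_l}(\bar z)-\varepsilon\sum_{l>j}h_{\mathcal I_l}(\bar z).$$
By (2), this is nonpositive when $j<k$ and $\varepsilon>0$, and when $j\ge k$ and $\varepsilon<0$. Hence no remaining parameter is the unique minimizer.

Finally, (3) follows from Lemma 6 and the fact that a $0$-balanced set spans $\mathbb R^n$. ∎

## 4. ℓ1-NORM MINIMIZATION APPROACH

We now study the plain rule. Let $T_k(z)$ be the sum of the $k$ largest numbers $|\varphi(t)^Tz|$, $t\in\mathcal I$. By Theorem 8, the plain rule recovers a profile exactly when
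$$T_N(z)-T_{N-N_i}(z)>T_{R_{i+1}}(z)\quad\text{for all }i\text{ and }z\ne0.\tag{4}$$
In words, the $N_i$ smallest terms must outweigh the $R_{i+1}$ largest. For Gaussian inputs, this yields an ℓ1-norm counterpart of the ℓ0-norm chained inequalities.

**Theorem 9.** Under Assumption 3, let $\alpha_i=N_i/N$ and
$$\delta=\min_{i\le s}\{1-\psi(\alpha_i)-\psi(\alpha_1+\dots+\alpha_i)\}.$$

(i) If $\delta>0$ and $N\ge1024n/\delta^2$, the plain rule recovers the profile with probability at least $1-2se^{-\delta^2N/128}$.

(ii) If the $\alpha_i$ are fixed and $\delta<0$, the probability of recovery tends to zero as $N\to\infty$.

**Proof.** For $\lambda\ge0$, let
$$E_\lambda=\sup_{\|z\|=1}\Big|\sum_t(|\varphi(t)^Tz|-\lambda)_+-N\,\mathbb E(|g|-\lambda)_+\Big|.$$
In case (i), symmetrization and contraction (Ledoux and Talagrand (1991)) give $\mathbb EE_\lambda\le4\sqrt{nN}\le\delta N/8$. As a function of $X$, $E_\lambda$ is $\sqrt N$-Lipschitz in the Frobenius norm. Gaussian concentration therefore gives
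$$\mathbb P\{E_\lambda>\delta N/4\}\le e^{-\delta^2N/128}.$$

For unit $z$, $0<k<N$ and $\lambda=q(1-k/N)$,
$$T_k(z)\le k\lambda+\sum_t(|\varphi(t)^Tz|-\lambda)_+\le N\sqrt{2/\pi}\,\psi(1-k/N)+E_\lambda.$$
Also $T_N(z)\ge N\sqrt{2/\pi}-E_0$. Condition (4) involves at most $2s$ values of $\lambda$. If $E_\lambda\le\delta N/4$ for all of them, the left side of (4) exceeds the right by at least $(\sqrt{2/\pi}-3/4)\delta N>0$.

For (ii), fix a unit vector $z$. With $k/N$ fixed, the law of large numbers for trimmed sums gives $T_k(z)/N\to\sqrt{2/\pi}\,\psi(1-k/N)$ in probability. So (4) fails with probability tending to one. ∎

For $s=2$, the condition $\delta>0$ reads $\psi(\alpha_1)<1/2$, which is the threshold of Dwork et al. (2007). For small $\alpha_i$, however, $1-\psi(\alpha_i)$ is of order $\alpha_i^2$, so the frequencies must be roughly squared at each stage. No input design avoids this.

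**Theorem 10.** For any full-spark $X$, every profile recovered by the plain rule satisfies
$$\frac{R_{i+1}}N\le14\Big(\frac{N_i}N\Big)^2,\qquad i<s.$$

**Proof.** Restrict to the first two coordinates and form the polygon $Z$ of (1) from all $N$ regressors. By John's theorem, after a linear change of coordinates, $Z$ contains the unit disk and lies in the concentric disk of radius $\sqrt2$. Thus $T_N(z)\ge2$ for unit $z$. The perimeter of $Z$ is $2\sum_t\|x_t\|$, so $\sum_t\|x_t\|\le\sqrt2\pi$.

Order the $x_t$ by angle in $[0,\pi)$ as before. Form $m=\lfloor N/N_i\rfloor\ge N/(2N_i)$ disjoint blocks of $N_i$ consecutive vectors. Let block $j$ have total length $P_j$ and angular width $\omega_j$. Since $\sum_j\omega_j\le\pi$, the Cauchy–Schwarz inequality gives a block with
$$P_j\omega_j\le\sqrt2\pi^2/m^2<14/m^2.$$

Take a unit vector $z$ orthogonal to the bisector of this block. The left side of (4) is at most $P_j\omega_j/2\le28(N_i/N)^2$. The right side is at least $(R_{i+1}/N)T_N(z)\ge2R_{i+1}/N$. ∎

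**Corollary 11.** For all $n,s\ge2$,
$$n\,2^{2^{s-4}}\le N_{\rm plain}(n,s)\le n\,2^{C2^s}.$$

**Proof.** For $s\le4$, the lower bound follows from (3). For $s\ge5$, put $r_i=14R_i/N$. Then $r_5<14/81<1/4$ by (3), and $r_{i+1}\le r_i^2$ by Theorem 10. Hence $n/N\le r_s\le2^{-2^{s-4}}$.

For the upper bound, fix a large integer $a$. Set $R_i=\rho_iN$ with $\rho_i=2^{-a(2^i-i-1)}$ for $i\le s$. Then $\rho_{i+1}=2^{-ai}\rho_i^2$ for $i<s$, and $\alpha_i\ge\rho_i/2$ for all $i$. Since $q(p)\ge\sqrt{\pi/2}\,p$,
$$1-\psi(\alpha_i)=\sqrt{\pi/2}\int_0^{\alpha_i}q(p)\,dp\ge\frac{\pi}{16}\rho_i^2.$$

The Gaussian tail estimate $\psi(1-\rho)\le C\rho\sqrt{\log(e/\rho)}$ gives, for $i<s$,
$$\psi(1-\rho_{i+1})\le C2^{-ai}\sqrt{1+a2^{i+1}}\;\rho_i^2\le\rho_i^2/20,$$
provided $a$ exceeds an absolute constant. Thus $\delta\ge\rho_s^2/8$. For $N=2^{16}sn\rho_s^{-4}\le n2^{C2^s}$, the counts are integers and Theorem 9 gives recovery with positive probability. ∎

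**Remark 12.** The obstruction comes from switching that depends on the regressors. Suppose the partition is independent of the Gaussian inputs and the $\alpha_j$ are fixed. The bound on $E_0$, applied to each $\mathcal I_j$, shows that $h_{\mathcal I_j}(z)/N\to\alpha_j\sqrt{2/\pi}$ in probability as $N/n\to\infty$, uniformly over unit $z$. The majority conditions $\alpha_i>\sum_{j>i}\alpha_j$ then suffice.

## 5. WEIGHTED ℓ1-NORM MINIMIZATION APPROACHES

In this section, we determine how much of the loss can be repaired by weights. For $1\le R\le N$, define
$$L(R)=3+\log\frac NR,\qquad\mu(R)=\min\Big\{n,\ \frac{L(R)}{\log L(R)}\Big\},\qquad\Lambda=L(n).$$

We use the following theorem of Forster (2002). Let $v_1,\dots,v_R\in\mathbb R^m$ with $R\ge m$, and suppose any $m$ of them are linearly independent. Then, for some invertible $A$, the unit vectors $u_t=Av_t/\|Av_t\|$ satisfy
$$\frac1R\sum_tu_tu_t^T=\frac1mI_m.\tag{5}$$

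We first show that every design contains subsets that no weights can balance well.

**Theorem 13.** For any full-spark $X$ and any integer $1\le R\le N$, there is a set $\mathcal S$ of size $R$ with the following property. If $(\mathcal S,w)$ is $k$-balanced for some weights $w$ and integer $k$, then $k<24R/\mu(R)$.

**Proof.** Put $L=L(R)$ and $m=\min\{n,\lfloor L/(12\log L)\rfloor\}$. If $m\le1$, then $\mu(R)<24$ and any set will do. Otherwise $m\ge\mu(R)/24$ and $6m\log m\le L/2\le L-3$, so $R\le Nm^{-6m}$.

Apply a generic linear map $\mathbb R^n\to\mathbb R^m$, followed by Forster's theorem. This gives an $m\times n$ matrix $B$ such that the $N$ vectors $u_t=B\varphi(t)/\|B\varphi(t)\|$ have second moment $I_m/m$.

Let $\varepsilon=m^{-3/2}/2$. Partition the unit sphere into at most $H=(5/\varepsilon)^m$ cells of diameter at most $\varepsilon$. Call a cell, and the points in it, *heavy* if it contains at least $N/(2mH)$ of the $u_t$. Since $2mH\le m^{6m}$, a heavy cell contains at least $R$ points. At most $N/(2m)$ points are not heavy, so
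$$\frac1N\sum_{u_t\text{ heavy}}(u_t^T\zeta)^2\ge\frac{\|\zeta\|^2}{2m}\qquad(\zeta\in\mathbb R^m).\tag{6}$$

In particular, the heavy points span $\mathbb R^m$. Choose heavy points $v_1,\dots,v_m$ with the largest absolute determinant, and let $\zeta_1,\dots,\zeta_m$ be the dual basis. By Cramer's rule, $|u_t^T\zeta_j|\le1$ for all heavy $u_t$. Then (6) gives $\|\zeta_j\|\le\sqrt{2m}$. Every $u$ in the cell of $v_j$ therefore satisfies
$$|u^T\zeta_j|-\sum_{l\ne j}|u^T\zeta_l|\ge1-m\varepsilon\sqrt{2m}>0.\tag{7}$$
This also shows that the $m$ cells are distinct.

Choose index sets $\mathcal K_j$ from these cells, each of size at most $\lceil R/m\rceil$, whose union $\mathcal S$ has size $R$. With $z_j=B^T\zeta_j\ne0$, inequality (7) gives, for all weights,
$$\sum_{j=1}^m\big(h_{\mathcal K_j}(z_j)-h_{\mathcal S\setminus\mathcal K_j}(z_j)\big)\ge0.$$
Some term is nonnegative, so $(\mathcal S,w)$ is not $\lceil R/m\rceil$-balanced. Hence $k<R/m\le24R/\mu(R)$. ∎

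To match this bound we need two uniform properties of Gaussian inputs.

**Lemma 14.** Under Assumption 3, the following hold with probability at least $1-2e^{-n}$.

(a) For all real $\kappa\in[n,N]$, all $\mathcal K$ with $|\mathcal K|\le\kappa$, and all $z$,
$$\sum_{t\in\mathcal K}(\varphi(t)^Tz)^2\le C_1\kappa L(\kappa)\|z\|^2.$$

(b) For all $1\le j\le4\Lambda$, all $r>0$, and all $z_1,\dots,z_j$ with Gram determinant $D>0$,
$$\Big|\Big\{t:\sum_{l\le j}|\varphi(t)^Tz_l|\le r\Big\}\Big|\le\frac{2Nr^j}{j!\sqrt D}+C_1n\Lambda^2.$$

**Proof.** (a) For $|\mathcal K|=k$, we have $\mathbb P\{\|X_{\mathcal K}\|>\sqrt n+\sqrt k+u\}\le e^{-u^2/2}$ (Davidson and Szarek (2001)). Take $u^2=2(n+k+k\log(eN/k))$ and sum over all nonempty $\mathcal K$. The total failure probability is at most $e^{-n}$. The claim follows because $k\log(eN/k)$ is increasing on $(0,N]$.

(b) We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. (2005), Theorem 5.1). If a class of sets has at most $\Pi$ traces on any $2N$ points, it implies that, with probability at least $1-\eta$, every set $U$ in the class contains at most
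$$2N\,\mathbb P\{\varphi\in U\}+4\log(4\Pi/\eta)$$
sample points.

Let $J=\lfloor4\Lambda\rfloor$ and consider the sets $\{x:\sum_{l\le J}|x^Tz_l|\le1\}$, allowing $z_l=0$. Membership of a point is determined by $2^J$ affine inequalities in the $nJ$ coordinates of $(z_l)$. The usual count for halfspace arrangements gives
$$\Pi\le\big(e2^{J+1}N/(nJ)\big)^{nJ}\le e^{Cn\Lambda^2}.$$
Take $\eta=e^{-n}$. The vector $(\varphi^Tz_l)_{l\le j}$ has density at most $(2\pi)^{-j/2}D^{-1/2}$, and the ℓ1-ball of radius $r$ has volume $(2r)^j/j!$. So the set in (b) has probability at most $r^j/(j!\sqrt D)$. ∎

The next two proofs choose constants $c_1,c_2\in(0,1/3]$ that depend only on $C_1$. We then set $C_2=\max\{8C_1,1/c_1,1/c_2\}$.

Let $C_2n\Lambda^2\le R\le N$ and $L=L(R)$, so that $L\le\Lambda$. Lemma 14 has two consequences in this range. First, let $\eta\in\{c_1,c_2\}$ and $\eta R/L\le\kappa\le R$. Then $\kappa\ge n$ and $L(\kappa)\le(2+\log(1/\eta))L$. With $\Gamma(\eta)^2=C_1(2+\log(1/\eta))$, part (a) gives
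$$\sum_{t\in\mathcal K}(\varphi(t)^Tz)^2\le\Gamma(\eta)^2\kappa L\|z\|^2\qquad(|\mathcal K|\le\kappa).\tag{8}$$
Second, $2Ne^{-L}<R/8$ and $C_1n\Lambda^2\le R/8$. For $j\le4L$, part (b) therefore gives
$$\frac{r^j}{j!\sqrt D}\le e^{-L}\ \Longrightarrow\ \Big|\Big\{t:\sum_{l\le j}|\varphi(t)^Tz_l|\le r\Big\}\Big|<\frac R4.\tag{9}$$

**Theorem 15.** On the event of Lemma 14, every set $\mathcal S$ of size $R\ge C_2n\Lambda^2$ has weights that make it $c_1R/\mu(R)$-balanced.

**Proof.** If $\mu(R)=n$, apply (5) to the regressors in $\mathcal S$ and take $w_t=1/\|A\varphi(t)\|$, as in Diakonikolas et al. (2021). For $z=A^T\zeta$ with $\|\zeta\|=1$, we have $h_{\mathcal K}(z)\le|\mathcal K|$ and $h_{\mathcal S}(z)\ge\sum_t(u_t^T\zeta)^2=R/n$. So the pair is $R/(3n)$-balanced.

Otherwise, let $\kappa=c_1R(\log L)/L$, and suppose that no weights make $\mathcal S$ $\kappa$-balanced.

*Step 1: a dual obstruction.* For $\|z\|=1$ and $|\mathcal K|\le\kappa$, consider the vector in $\mathbb R^{\mathcal S}$ with entries $|\varphi(t)^Tz|$ on $\mathcal K$ and $-|\varphi(t)^Tz|$ elsewhere. The convex hull of these vectors is compact. It must meet the nonnegative orthant, since a strictly separating functional would provide balancing weights.

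Hence there are finitely many $z_j\ne0$ and sets $\mathcal K_j\subseteq\mathcal S$ with $|\mathcal K_j|\le\kappa$ such that
$$\nu_t:=\sum_j|\varphi(t)^Tz_j|\le2\sum_{j:\,t\in\mathcal K_j}|\varphi(t)^Tz_j|\qquad(t\in\mathcal S).$$
By the full-spark property, at most $n-1<R/2$ of the $\nu_t$ vanish. Rescale the $z_j$ by a common factor so that $1$ is a median of the $\nu_t$. Dividing by $\max\{1,\nu_t\}$ and summing gives
$$\frac R4\le\sum_j\sum_{t\in\mathcal K_j}\frac{|\varphi(t)^Tz_j|}{\max\{1,\nu_t\}}.\tag{10}$$

*Step 2: an effective dimension.* We use a regularized form of the position of Lewis (1978). Put $\lambda=\sqrt L$, and let $P\succ0$ minimize
$$\operatorname{Tr}P-\log\det P+2\lambda\sum_j(z_j^TPz_j)^{1/2}.$$
A minimizer exists, because the function tends to infinity whenever an eigenvalue of $P$ tends to $0$ or $\infty$. With $\tau_j=(z_j^TPz_j)^{1/2}$, stationarity gives
$$P^{-1}=I_n+\lambda\sum_jz_jz_j^T/\tau_j.\tag{11}$$
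Thus $P\preceq I_n$ and $\|Pz_j\|\le\tau_j$. Define $d=\lambda\sum_j\tau_j$.

Multiply (11) by $Pz_j$ and use $|z_l^TPz_j|\le\tau_l\tau_j$. This yields
$$|\varphi(t)^Tz_j|\le|\varphi(t)^TPz_j|+\lambda\tau_j\nu_t.$$
By (8) and Cauchy–Schwarz, $\sum_{t\in\mathcal K_j}|\varphi(t)^TPz_j|\le\Gamma(c_1)\kappa\lambda\tau_j$. Substitution into (10) gives
$$R/4\le(\Gamma(c_1)+1)\kappa d.\tag{12}$$

*Step 3: the effective dimension is small.* Let $m=\lceil4L/\log L\rceil\le4L$. We claim that $d<8em$. Suppose not. Let $\xi$ be a random vector equal to $z_j/\tau_j$ with probability $\lambda\tau_j/d$. Then $\|P^{1/2}\xi\|=1$, and
$$\mathbb E\,P^{1/2}\xi\xi^TP^{1/2}=\frac{I_n-P}d\preceq\frac{I_n}d,\qquad\mathbb E|\varphi(t)^T\xi|=\frac{\lambda\nu_t}d.$$

Let $V$ be any subspace of dimension less than $m$. The squared length of the projection of $P^{1/2}\xi$ onto $P^{1/2}V$ has mean at most $m/d<1/4$. By Markov's inequality, with probability at least $2/3$,
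$$\operatorname{dist}(\xi,V)\ge\operatorname{dist}(P^{1/2}\xi,P^{1/2}V)\ge1/2.$$
Let $\mathcal S'=\{t\in\mathcal S:\nu_t\le1\}$, so that $|\mathcal S'|\ge R/2$. With probability at least $1/2$, the average of $|\varphi(t)^T\xi|$ over $\mathcal S'$ is at most $2\lambda/d$.

These two events intersect. We can therefore choose $\xi_1,\dots,\xi_m$ successively with both properties, taking $V$ to be the span of the earlier choices. Their Gram determinant satisfies $\sqrt D\ge2^{-m}$.

By Markov's inequality on $\mathcal S'$, at least $R/4$ indices satisfy $\sum_l|\varphi(t)^T\xi_l|\le r:=4m\lambda/d$. On the other hand, since $\log L\le4L^{1/4}$,
$$\frac{r^m}{m!\sqrt D}\le\Big(\frac{8e\lambda}d\Big)^m\le\Big(\frac\lambda m\Big)^m\le L^{-m/4}\le e^{-L}.$$
This contradicts (9) and proves the claim.

It follows that $d\le110L/\log L$. Now (12) gives $1/4\le110c_1(\Gamma(c_1)+1)$, which is false for sufficiently small $c_1$. ∎

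This proof establishes existence of the weights. The next algorithm computes weights directly, losing a factor of order $\log L$ relative to the second case of the proof. It detects directions in which the remaining regressors are concentrated near zero, and downweights points that are large in those directions. The analysis uses a logarithmic potential of the kind associated with the scatter estimator of Tyler (1987).

> **Algorithm 2** Weights for the remaining data
>
> **Input:** $N$ and $\{\varphi(t)\}_{t\in\mathcal S}$, with $R=|\mathcal S|$
>
> **Initialization:** $m=\lceil2L(R)\rceil$, $M=0\in\mathbb R^{n\times n}$
>
> **repeat**
> 1. Set $w_t=(1+4\varphi(t)^TM\varphi(t)/m)^{-1/2}$ and $G=R^{-1}\sum_{t\in\mathcal S}w_t^2\varphi(t)\varphi(t)^T$.
> 2. Let $z$ minimize $z^TGz$ subject to $z^T(I_n+M)^{-1}z=15$.
> 3. If $z^TGz>1/12$, stop. Otherwise replace $M$ by $M+zz^T$.
>
> **Output:** $(w_t)_{t\in\mathcal S}$

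**Theorem 16.** On the event of Lemma 14, for every $\mathcal S$ of size $R\ge C_2n\Lambda^2$, Algorithm 2 stops after solving at most $\lceil2L(R)\rceil$ generalized eigenvalue problems. Its weights make $\mathcal S$ $c_2R/L(R)$-balanced.

**Proof.** Suppose $m$ updates $z_1,\dots,z_m$ occur. Each raises
$$\Psi=\frac1R\sum_{t\in\mathcal S}\log\Big(1+\frac4m\varphi(t)^TM\varphi(t)\Big)$$
by at most $(4/m)z^TGz\le1/(3m)$. Afterwards $\Psi\le1/3<(\log2)/2$. So at least $R/2$ indices satisfy $\varphi(t)^TM\varphi(t)\le m/4$, and hence
$$\sum_l|\varphi(t)^Tz_l|\le m/2.$$

Each update multiplies $\det(I_n+M)$ by $16$. This determinant is the sum of the Gram determinants of all $2^m$ subfamilies of $(z_l)$. Some nonempty subfamily, of size $j\le m$, thus has Gram determinant $D\ge8^m$. With $r=m/2$,
$$\frac{r^j}{j!\sqrt D}\le(e/8)^{m/2}\le e^{-L},$$
which contradicts (9). Hence fewer than $m$ updates occur.

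At termination, scale any nonzero $z$ so that $z^T(I_n+M)^{-1}z=1$, and put $f_t=w_t|\varphi(t)^Tz|$. The stopping test gives $\sum_tf_t^2>R/180$.

For $v=(I_n+M)^{-1}z$, we have $z=v+Mv$ and $\|v\|^2+v^TMv=1$. Therefore
$$f_t\le|\varphi(t)^Tv|+w_t(\varphi(t)^TM\varphi(t))^{1/2}\le|\varphi(t)^Tv|+\sqrt m/2.$$
Let $k=\lfloor c_2R/L\rfloor\ge1$. By (8), the squares of the $k$ largest $f_t$ sum to at most $c_2R(2\Gamma(c_2)^2+2)$. This is at most $R/360$ for sufficiently small $c_2$.

These $k$ entries thus sum to at most $\sqrt{kR/360}$. Each remaining entry is at most $\sqrt{R/(360k)}$, and their squares sum to more than $R/360$. So the remaining entries sum to more than $\sqrt{kR/360}$, which proves balance. ∎

**Corollary 17.** For all $n,s\ge2$,
$$n\,(c\min\{n,s\})^s\le N_{\rm wt}(n,s)\le n\,(C\min\{n,s\})^s.$$
Moreover, there is a profile with $N\le n(Cs\log s)^s$ that the weights of Algorithm 2 recover with probability at least $1-2e^{-n}$ under Assumption 3.

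**Proof.** For a recovered profile, put $L_i=L(R_i)$ and $\mu_i=\mu(R_i)$. Theorems 8 and 13 give
$$L_{i+1}\ge L_i+\max\{1,\log(\mu_i/24)\},\qquad i<s.\tag{13}$$
First, $L_i\ge i$, so $\mu_i\ge\sqrt i$ for $i\le\min\{n,s\}$. Substituting this into (13) gives $L_i\ge ci\log i$, and hence $\mu_i\ge ci$, in the same range. As $\mu_i$ is nondecreasing,
$$\mu_i\ge c\min\{n,i\}\ge c\,\frac is\min\{n,s\}\qquad(i\le s).$$
Therefore
$$\frac Nn\ge\frac{R_1}{R_s}\ge\prod_{i<s}\frac{\mu_i}{24}\ge(c\min\{n,s\})^s.$$

For the upper bounds, take Gaussian inputs and $R_i=na^sQ^{s-i}$, where $a$ is a large integer. Use $Q=a\min\{n,s\}$ for the first bound and $Q=a\lceil s\log s\rceil$ for the second. In both cases $s\le\Lambda\le3s\log(as)$, so
$$\mu(R_i)\le4(\log a)\min\{n,s\},\qquad L(R_i)\le6(\log a)\,s\log s.$$

If $a$ exceeds an absolute constant, then $R_s\ge C_2n\Lambda^2$ for all $s\ge2$. Also $\mu(R_i)\le c_1Q$ in the first case and $L(R_i)\le c_2Q$ in the second. Theorem 15 or 16, respectively, now verifies the condition of Theorem 8 at every stage. Finally, $N\le n(aQ)^s$. ∎

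## 6. NUMERICAL EXAMPLES

In this section, we evaluate the formulas of Section 4. No simulations are involved.

Consider first Example 4 as $N\to\infty$, with $n$ fixed. The first stage succeeds because $\psi(0.8)\approx0.44<1/2$. At the second stage, measure $h$ in units of $N\sqrt{2/\pi}$. Along the first coordinate, subsystems 2 and 3 have limiting masses
$$1-\psi(0.16)\approx0.02,\qquad\psi(0.96)\approx0.12.$$
Along the second coordinate, their masses are $0.16$ and $0.04$. With probability tending to one, some intermediate direction therefore satisfies (2). The proof of Theorem 8 turns this direction into parameters for which the plain rule fails.

Next, let $\rho_s^*$ be the supremum of the smallest frequency $\alpha_s$ over frequencies with $\delta>0$ in Theorem 9. The expression $\psi(\rho-\rho')+\psi(1-\rho')$ decreases in $\rho$ and increases in $\rho'$. Hence
$$\rho_1^*=1,\qquad\psi(\rho_i^*-\rho_{i+1}^*)+\psi(1-\rho_{i+1}^*)=1.$$
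The table compares the approximate solution with the prediction obtained by iterating the single-stage threshold.

| $s$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\rho_s^*$ | $0.239$ | $0.011$ | $2\times10^{-5}$ | $3\times10^{-11}$ | $6\times10^{-23}$ |
| $0.239^{s-1}$ | $0.239$ | $0.057$ | $0.014$ | $3\times10^{-3}$ | $8\times10^{-4}$ |

## 7. CONCLUSIONS

We determined how the data requirement of sequential ℓ1-norm identification grows with the number of subsystems, for noise-free data, full-spark regressors and arbitrary switching. With the best inputs and counts, it is $n2^{\Theta(2^s)}$ without weights. Output-independent weights chosen at each stage reduce it to $n(\Theta(\min\{n,s\}))^s$.

The lower bounds do not cover weights that depend on residuals, and the model does not cover regressors containing past outputs. It also remains open whether weights attaining the order in Theorem 15 can always be computed in polynomial time, and how the bounds change under measurement noise.
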